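# Cross-Validation Can Cause Model Collapse Under Overparametrization: A Sharp Threshold for Data-Driven Mixing Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, retraining on a mixture of fresh real labels and synthetic labels avoids model collapse for every fixed positive weight on the real labels. We ask what happens when each generation chooses this weight by cross-validation, scored on its own fresh real labels. For the min-$\ell_2$-norm interpolator, cross-validation finds the known optimal weights, which converge to the reciprocal of the golden ratio. For overparametrized ridge regression it can instead discard the real labels, and at small noise we locate a sharp transition. In the random-effects model the threshold is exactly half of the Bayes-optimal penalty, whatever the covariance, aspect ratio and number of folds. Below it, the weight approaches an explicit positive limit. Above it, the excess risk has the same order as under purely synthetic training, while cross-validation reports a growing advantage for synthetic data. We also prove a finite-sample lower bound on the error that survives as the noise vanishes. Finally, we show that retuning the penalty gives the universal limiting weight $0.4608\ldots$, that the collapse is absent in underparametrized problems, and that a corrected criterion attains the optimal long-run risk.

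## 1 Introduction

Models that are repeatedly trained on their predecessors' outputs can degrade, a phenomenon known as *model collapse* (Shumailov et al., 2024). A standard remedy is to add fresh real data at each generation (Alemohammad et al., 2024). He et al. (2025) found that, in low dimensions and with equal sample sizes, the best weight on real data is $\varphi^{-1}\approx0.618$, where $\varphi$ is the golden ratio. Garg et al. (2025) extended this to overparametrized interpolation and computed the long-run risk of ridge regression for every fixed weight.

For ridge regression, the optimal weight depends on the signal and the population covariance. A learner knows neither and would ordinarily cross-validate. The conditions look ideal, since no earlier model has seen the labels used for scoring. This paper addresses two questions. Does cross-validation on fresh real labels find the optimal mixing ratio? If not, does it at least prevent collapse? The answer to both can be no.

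Existing guarantees for tuning recursions of this kind are positive. Cross-validation is consistent for a single ridge fit in high dimensions (Patil et al., 2021). Dang et al. (2026) consistently tune the weight in one round of self-distillation. Wang et al. (2026) prove the optimality of leave-one-out weights for a recursion on a fixed dataset, and Wu et al. (2026) tune self-training on fresh covariates. These criteria use the original labels and account for the whole training pipeline. A generation in the fresh-data framework holds only its current real and synthetic labels, and its choice changes the data on which its successor is tuned. To our knowledge, this feedback has not been analyzed.

Two ingredients of our mechanism are known. First, a teacher's labels carry information about training points withheld from the student. This is the reason for stacking and pre-validation (Wolpert, 1992; Tibshirani and Efron, 2002), and Behrens and Zdeborová (2025) study it in distillation. Second, repeated self-distillation compounds shrinkage (Mobahi et al., 2020). We determine when these effects outweigh the noise that each synthetic generation adds. Our main contributions are the following.

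(i) **The bias of cross-validation.** Cross-validation recovers the optimal weights for the interpolator (Theorem 3.1). For ridge regression it understates the squared bias by an explicit factor (Theorem 3.2).

(ii) **A sharp threshold for collapse.** We identify a leakage coefficient $\kappa$ such that collapse occurs when the penalty $\lambda$ and the noise variance $\sigma^2$ satisfy $2\kappa\lambda>\sigma^2$ (Theorem 3.3). At small noise this condition is sharp, and we describe the trajectory on both sides (Theorem 3.4). Under random effects, the Bayes-optimal penalty lies in the collapsing phase.

(iii) **Avoiding the collapse.** We analyze joint tuning of the weight and the penalty, and give a consistent way to select the weight (Section 4).

**Paper Structure.** Section 2 sets up the problem. Section 3 states the main results and applies them to random-effects and spiked models. Section 4 treats three variants, and Section 5 discusses limitations. All proofs are in the supplementary material.

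## 2 Problem Setup

We use the recursion of Garg et al. (2025). A design $X\in\mathbb R^{n\times p}$ with $p>n$ is shared by all generations. Write
$$\theta=X\beta,\qquad K=XX^\top/n,\qquad \langle x,y\rangle_n=x^\top y/n,\qquad \|x\|_n^2=\langle x,x\rangle_n .$$
Fix a partition of $\{1,\dots,n\}$ into folds. Singleton folds give leave-one-out cross-validation. When $\lambda=0$, the inverses in Algorithm 1 are pseudoinverses.

> **Algorithm 1** (Iterative ridge with a cross-validated mixing ratio)
>
> Observe $y_0=\theta+\varepsilon_0$ and set $\hat\beta_0=(X^\top X+n\lambda I)^{-1}X^\top y_0$. For $t\ge1$:
>
> 1. Observe $y_t=\theta+\varepsilon_t$ and $\tilde y_t=X\hat\beta_{t-1}+\tilde\varepsilon_t$. Put $z_t(w)=wy_t+(1-w)\tilde y_t$.
> 2. For each fold $A$, fit $\hat\beta^{-A}_t(w)=(X_{A^c}^\top X_{A^c}+n\lambda I)^{-1}X_{A^c}^\top z_t(w)_{A^c}$.
> 3. Choose $\hat w_t\in[0,1]$ minimizing $\mathrm{CV}_t(w)=\frac1n\sum_A\|(y_t)_A-X_A\hat\beta_t^{-A}(w)\|^2$.
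> 4. Set $\hat\beta_t=(X^\top X+n\lambda I)^{-1}X^\top z_t(\hat w_t)$.

Both labels of a held-out point are removed from training, and only the real one is used for scoring. In matrix form, $\mathrm{CV}_t(w)=\|y_t-L_\lambda z_t(w)\|_n^2$, where
$$(L_\lambda)_{A,A}=0,\qquad (L_\lambda)_{A,A^c}=K_{A,A^c}(K_{A^c,A^c}+\lambda I)^{-1}.\tag{2.1}$$

Most of our results hold for deterministic designs.

**Assumption 2.1.** For a constant $\tau\in(0,1)$:

(i) The eigenvalues of $K$ and of the test covariance $\Sigma$ lie in $[\tau,\tau^{-1}]$, and $\|\beta\|\le\tau^{-1}$.

(ii) The folds are informative about one another: $\frac1n\sum_A\|K_{A,A^c}\|_F^2\ge\tau$.

(iii) The entries of all $\varepsilon_t,\tilde\varepsilon_t$ are $\sigma$ times i.i.d. draws from a fixed law with mean $0$, variance $1$ and all moments finite.

Some formulae use a random design.

**Assumption 2.2.** $X=Z\Sigma^{1/2}$, where $Z$ is the $n\times p$ corner of an infinite i.i.d. array with mean $0$, variance $1$ and all moments finite, and $p/n\to\gamma\in(1,\infty)$. The spectrum of $\Sigma$ is bounded away from $0$ and $\infty$, and its empirical distribution converges to $H$. The spectral measure of $\Sigma$ in the direction $\beta/\|\beta\|$ converges to $G$, and $\|\beta\|^2\to b_\star\in(0,\infty)$. The folds are deterministic and have at most $2n/3$ points each. The noise is as in Assumption 2.1(iii) and is independent of $Z$.

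Assumption 2.2 implies Assumption 2.1 almost surely for large $n$ (Appendix D).

### 2.1 Risk

Every iterate lies in the row space of $X$. The natural target is therefore $\beta^\circ=X^\dagger X\beta$, the interpolator of noiseless labels. We study
$$\mathcal E_t=\|\hat\beta_t-\beta^\circ\|_\Sigma^2,\qquad \|x\|_\Sigma^2=x^\top\Sigma x .$$
If $\Sigma=I$, the prediction risk decomposes as $\|\hat\beta_t-\beta\|_\Sigma^2=\|\beta^\circ-\beta\|_\Sigma^2+\mathcal E_t$. For any $\Sigma$, this holds in expectation when $\beta$ is an isotropic Gaussian vector, because $\beta-\beta^\circ$ is then centered and independent of all labels. In these cases $\mathcal E_t$ is the excess risk.

Put
$$\mathcal V_n=\operatorname{Tr}[(X^\top X)^\dagger\Sigma],\qquad c(w)=\frac{w^2+(1-w)^2}{w(2-w)} .$$
Interpolating real labels alone gives $\mathbb E\mathcal E_t=\sigma^2\mathcal V_n$. Interpolating with a fixed weight $w$ multiplies this by $c(w)$ in the long run. For ridge regression, any fixed $w>0$ gives
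$$\sup_t\mathbb E\mathcal E_t\le C\left(\sigma^2/w+\lambda^2/w^2\right),\tag{2.2}$$
as shown in Appendix A. By *collapse* we mean a long-run error that stays bounded away from zero as $\sigma$ and $\lambda$ tend to zero.

## 3 Main Results

Two quantities govern our results:
$$q_n(\lambda)=\frac1n\|L_\lambda\|_F^2,\qquad \kappa_n(\lambda)=-\frac{\langle (I-L_\lambda)\theta,\;L_\lambda K^{-1}\theta\rangle_n}{q_n(\lambda)} .\tag{3.1}$$
To first order, fitting perfect labels $\theta$ and sampling from the fit produces the labels $\theta-\lambda K^{-1}\theta+\tilde\varepsilon$. The noise raises the cross-validation score by $\sigma^2q_n$, and the shrinkage lowers it by $2\lambda\kappa_nq_n$. Shrinkage can appear helpful because the entries of $K^{-1}\theta$ on the training folds depend on the signal at the held-out covariates. We call $\kappa_n$ the *leakage coefficient*.

### 3.1 Min-$\ell_2$-norm interpolator

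An interpolator does not shrink its labels, and cross-validation works as intended.

**Theorem 3.1 (Interpolator).** *Let Assumption 2.1 hold with $\lambda=0$ and $\sigma>0$. Define $w_0=1$ and $w_t=(1+w_{t-1})/(2+w_{t-1})$. For every $t\ge1$, almost surely as $n\to\infty$,*
$$\hat w_t\to w_t,\qquad \mathcal E_t/(\sigma^2\mathcal V_n)\to w_t .$$

These are the optimal dynamic weights of Garg et al. (2025, Section 3.1), and $w_t\to\varphi^{-1}$.

### 3.2 Ridge regression: The bias of cross-validation

Under Assumption 2.2, let $F$ be the limiting spectral distribution of $K$. Put $m_\lambda=\int(x+\lambda)^{-1}dF$ and
$$f(\lambda)=\frac1{m_\lambda}-\lambda=\gamma\int\frac{x}{1+m_\lambda x}\,dH .\tag{3.2}$$
The function $f$ is positive and strictly increasing. For a fixed weight $w\in(0,1)$ and $\lambda>0$, set $\mu=\lambda/w$ and $\nu=\lambda/(2-w)$. Garg et al. (2025, Theorem 3.4) show that, almost surely, $\lim_n\lim_t\mathbb E[\|\hat\beta_t-\beta\|_\Sigma^2\mid X]$ equals
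$$\mathcal R(w)=b_\star\mathcal B(\mu)+\sigma^2c(w)\frac{f(\mu)-f(\nu)}{\mu-\nu},\qquad 
\mathcal B(\mu)=\frac{\int x(1+m_\mu x)^{-2}dG}{1-\gamma\int m_\mu^2x^2(1+m_\mu x)^{-2}dH}.\tag{3.3}$$
A consistent criterion would converge to $\sigma^2+\mathcal R(w)$.

**Theorem 3.2 (Leave-one-out limit).** *Let Assumption 2.2 hold with singleton folds and $\lambda>0$. Run the recursion with a fixed weight $w\in(0,1)$. Almost surely,*
$$\lim_{n\to\infty}\lim_{t\to\infty}\mathbb E[\mathrm{CV}_t(w)\mid X]=\sigma^2+\left(\frac{\mu+f(\lambda)}{\mu+f(\mu)}\right)^2b_\star\mathcal B(\mu)+\sigma^2c(w)\int\frac{(x-f(\lambda))^2}{(x+\mu)(x+\nu)}\,dF .$$

Since $\mu>\lambda$, the factor multiplying the squared bias is strictly less than one. Cross-validation therefore hides part of the cost of synthetic labels.

### 3.3 Ridge regression: The collapse threshold

We return to Algorithm 1, in which each generation acts on this biased criterion.

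**Theorem 3.3 (Finite-sample lower bound).** *Under Assumption 2.1, there is $C=C(\tau)$ such that for all $n,T\ge1$, $\lambda\in(0,1]$ and $\sigma\in[0,1]$,*
$$\left(\frac1{T+1}\sum_{t=0}^T\mathbb E\mathcal E_t\right)^{1/2}\ge\frac{q_n(\lambda)}{C}\left(2\kappa_n(\lambda)-\frac{\sigma^2}{\lambda}\right)-\frac C\lambda\left(\frac1T+\frac\sigma{\sqrt n}\right).$$
*Moreover, $q_n(\lambda)\ge1/C$. The bound holds for any weights $\hat w_t\in[0,1]$ with $\mathrm{CV}_t(\hat w_t)\le\mathrm{CV}_t(0)$.*

In particular, the theorem covers a search over any grid that contains $0$. Its leading term does not vanish with $\sigma$ and $\lambda$, in contrast with (2.2). If $\kappa_n$ is bounded below by a positive constant and the labels are noiseless, an arbitrarily small penalty produces an error of order one.

We next show that the condition $2\kappa\lambda>\sigma^2$ is sharp. We take $\lambda$ proportional to $\sigma^2$, which is the scale of the Bayes-optimal penalty. Let $[x]_0^1$ denote $x$ clipped to $[0,1]$. For $r\in\mathbb R$, start from $(M_0,v_0)=(r,1)$ and define
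$$u_t=1-w_t=\left[\frac{1+M_{t-1}}{2+v_{t-1}}\right]_0^1,\qquad M_t=r+u_tM_{t-1},\qquad v_t=w_t^2+u_t^2(1+v_{t-1}).\tag{3.4}$$
Here $v_t$ is the accumulated noise and $M_t$ is the accumulated leakage. At $r=0$, the weights are those of Theorem 3.1.

**Proposition 3.1.** *The recursion (3.4) behaves as follows.*

*(a) If $r<1/2$, then $w_t\to w(r)$ and $v_t\to c(w(r))$, where*
$$w(r)=\min\left\{1,\ \frac{r-1+\sqrt{r^2-10r+5}}{2}\right\}>0 .$$

*(b) If $r\ge1/2$, then $w_t\to0$, $v_t\to\infty$ and $v_t/t\to\min\{2r-1,1\}$.*

*(c) If $r=1$, then $\log w_t\sim-t\log t$. If $r>1$, then $w_t=0$ for all large $t$.*

**Theorem 3.4 (Sharp threshold).** *Let Assumption 2.1 hold and suppose $\kappa_n(0)\to\kappa$. Fix $a>0$, and put $\lambda=a\sigma^2$ and $r=a\kappa$. There are $\sigma_0,C>0$ and constants $C_t$, depending only on $(\tau,a,\kappa)$, with the following property. For each $\sigma\in(0,\sigma_0]$ and $k\ge1$, almost surely for all large $n$, the bounds below hold simultaneously for $1\le t\le n^k$.*

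*(i) For every $r$,*
$$|\hat w_t-w_t|+\left|\frac{\mathcal E_t}{\sigma^2\mathcal V_n}-v_t\right|\le C_t\,\sigma .$$

*(ii) If $r<1/2$, one can take $C_t=C$ for all $t$. In particular, $\mathcal E_t\le C\sigma^2$.*

*(iii) If $r>1/2$, then*
$$\hat w_t\le C\max\{t^{-1},\sigma^2\},\qquad C^{-1}\min\{\sigma^2t,1\}\le\mathcal E_t\le C\min\{\sigma^2t,1\},$$
*and*
$$\mathrm{CV}_t(\hat w_t)\le\mathrm{CV}_t(1)-C^{-1}\min\{\sigma^2t,1\}.$$

**Severity of the collapse.** A recursion that never receives a real label after generation $0$ also has error of order $\min\{\sigma^2t,1\}$ (Lemma C.1). Above the threshold, an unlimited supply of fresh labels thus gains at most a constant factor. The last inequality shows that the scores give no warning. The reported advantage over training on real labels alone has the same order as the actual damage.

### 3.4 Examples

#### 3.4.1 Random-effects model

Let $\beta\sim N(0,b_\star I/p)$ be independent of everything else, with $p/n\to\gamma$. We apply the preceding results conditionally on $\beta$. The optimal penalty for one set of real labels is $\lambda_\star=\gamma\sigma^2/b_\star$ (Dobriban and Wager, 2018). It is the Bayes penalty when the noise is Gaussian.

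**Proposition 3.2 (Universality).** *For any designs and folds satisfying Assumption 2.1 and any $\lambda\in[0,1]$, we have $\kappa_n(\lambda)\to b_\star/\gamma$ almost surely. Hence $r=\lambda/\lambda_\star$ in Theorem 3.4, and the threshold is $\lambda=\lambda_\star/2$.*

Proposition 3.1 then gives the following small-noise limits.

| $\lambda/\lambda_\star$ | $\lim w_t$ | $\lim v_t$ | Interpretation |
|---|---|---|---|
| $0$ | $\varphi^{-1}$ | $\varphi^{-1}$ | optimal mixing |
| $1/6$ | $1/2$ | $2/3$ | synthetic labels begin to outweigh real ones |
| $1/3$ | $1/3$ | $1$ | no better than ignoring synthetic labels |
| $\ge1/2$ | $0$ | $\infty$ | real labels are discarded |

At the Bayes penalty itself, the weights $w_1,w_2,w_3$ are $\frac13,\frac19,\frac3{97}$.

Theorem 3.3 needs no scaling between $\lambda$ and $\sigma$, and it allows $T\to\infty$ first. For all $\sigma\in[0,1]$ and $\lambda_\star/2<\lambda\le1$, it gives, almost surely,
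$$\liminf_{n\to\infty}\liminf_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\mathbb E[\mathcal E_t\mid\beta]\ge\frac{(2-\lambda_\star/\lambda)^2}{C(\tau,b_\star,\gamma)} .$$

#### 3.4.2 Spiked covariance model

For a deterministic signal, the threshold depends on its alignment with $\Sigma$.

**Proposition 3.3.** *Let Assumption 2.2 hold with singleton folds, and put $\psi(\lambda)=b_\star\int\frac{m_\lambda x}{1+m_\lambda x}dG$. Almost surely,*
$$\kappa_n(0)\to\kappa=\frac{\psi''(0)+2m_0\psi'(0)}{2m_0^2f'(0)} .$$
*If $\Sigma=I+s\mathbf v\mathbf v^\top$ with $s\ge0$, $\|\mathbf v\|=1$ and $(\mathbf v^\top\beta)^2/\|\beta\|^2\to\alpha$, then*
$$\kappa=b_\star\left[\frac{1-\alpha}{\gamma}+\alpha\,\frac{\gamma(1+s)\,(\gamma-(\gamma-2)s)}{(\gamma+s)^3}\right].$$

For isotropic features, every signal has the threshold $\lambda_\star/2$. For $\gamma\le2$, every spiked model has a collapsing phase. For $\gamma>2$, a signal fully aligned with a spike of size $s\ge\gamma/(\gamma-2)$ has $\kappa\le0$, so Theorem 3.4(ii) applies for every $a$.

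## 4 Beyond cross-validation at a fixed penalty

**Retuning the penalty.** Suppose that generation $0$ chooses $\hat\lambda_0\in[0,1]$ by cross-validation on $y_0$, and that each later generation minimizes $\mathrm{CV}_t$ jointly over $(w,\lambda)\in[0,1]^2$. Modify (3.4) by starting at $(M_0,v_0)=(1,1)$ and replacing $r$ at step $t$ with
$$r_t=(v_t-2u_tM_{t-1})_+ .\tag{4.1}$$
Set $r_0=1$ and $\hat w_0=w_0=1$.

**Theorem 4.1.** *In the setting of Proposition 3.2, for every $t\ge0$ there is $C_t$ such that, for each small enough $\sigma>0$, almost surely,*
$$\limsup_{n\to\infty}\left(|\hat w_t-w_t|+\Big|\frac{\hat\lambda_t}{\lambda_\star}-r_t\Big|+\Big|\frac{\mathcal E_t}{\sigma^2\mathcal V_n}-v_t\Big|\right)\le C_t\sigma .$$
*As $t\to\infty$, $(w_t,r_t,v_t)\to(\bar w,\bar w^2,c(\bar w))$, where $\bar w=0.4608\ldots$ is the root in $(0,1)$ of $w^3-3w^2-w+1$.*

Cross-validation on the initial data thus selects approximately $\lambda_\star$, which lies in the collapsing phase. Retuning escapes by lowering the penalty to about $0.21\lambda_\star$. It still weights synthetic labels above real ones, although the optimal weight is at least $1/2$ (Garg et al., 2025, Proposition 3.2).

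**Underparametrized designs.** The collapse relies on the held-out residual $(I-L_\lambda)\theta$ being of order one. This fails when the training folds determine $\beta$.

**Proposition 4.1.** *Let $\tau n\le p<n$. Replace the conditions on $K$ in Assumption 2.1 by $X^\top X/n\preceq\tau^{-1}I$ and $X_{A^c}^\top X_{A^c}/n\succeq\tau I$ for every fold. For any $a>0$ and $\lambda=a\sigma^2$, with the quantifiers of Theorem 3.4, we have $\hat w_t\ge1/3$ and $\mathcal E_t\le C\sigma^2$.*

**A consistent criterion.** In (3.3), the long-run bias is that of a single ridge fit with penalty $\lambda/w$. It can therefore be estimated from real labels alone, by generalized cross-validation (Golub et al., 1979; Patil et al., 2021). The variance $\sigma^2$ is available because it is used to generate the synthetic labels. Put $\hat m_\mu=\frac1n\operatorname{Tr}(K+\mu I)^{-1}$ and $\hat f(\mu)=1/\hat m_\mu-\mu$, and define
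$$\hat R(w)=\frac{\|(K+\mu I)^{-1}y_0\|_n^2-\frac{\sigma^2}{n}\operatorname{Tr}(K+\mu I)^{-2}}{\hat m_\mu^2}+\sigma^2c(w)\frac{\hat f(\mu)-\hat f(\nu)}{\mu-\nu}.$$

**Theorem 4.2.** *Let Assumption 2.2 hold, with any $\sigma,\lambda>0$. Then $\hat R$ and $\mathcal R$ extend continuously to $[0,1]$, and $\sup_w|\hat R(w)-\mathcal R(w)|\to0$ almost surely. If all generations use the same minimizer of $\hat R$, then almost surely*
$$\lim_{n\to\infty}\lim_{t\to\infty}\mathbb E\big[\|\hat\beta_t-\beta\|_\Sigma^2\mid X,y_0\big]=\min_{w\in[0,1]}\mathcal R(w).$$

## 5 Discussion

When covariates are reused, fresh labels do not make a validation set clean. Synthetic labels from a regularized model carry the signal at the held-out covariates, and successive generations can amplify this leak until the real labels are ignored.

Our analysis has limits. The threshold is shown to be sharp at small noise, and stability below it is proved for polynomially many generations. Above it, we determine the long-run error only up to constants. At $r=1/2$ we control only finitely many generations. The numbers quoted above are evaluations of our formulae, and we report no simulations. Finding the exact level at which the error saturates is a natural next problem. Another is to replace the ridge penalty by early stopping.

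---

# Supplementary Material

## A Preliminaries and proof of Theorem 3.3

### A.1 Notations

The constant $C$ may change from line to line. Abbreviate $L=L_\lambda$, $q=q_n(\lambda)$, $\hat u_t=1-\hat w_t$ and $z_t=z_t(\hat w_t)$, with $\hat w_0=1$ and $z_0=y_0$. Define
$$S=K(K+\lambda I)^{-1},\qquad \rho=(I-L)\theta,\qquad g_t=z_t-\theta,\qquad e_t=X\hat\beta_t-\theta=Sz_t-\theta,$$
and $e_{-1}=0$. Since $S^{-1}=I+\lambda K^{-1}$,
$$g_t=\hat w_t\varepsilon_t+\hat u_t(\tilde\varepsilon_t+e_{t-1}),\qquad e_t=g_t-\lambda K^{-1}(\theta+e_t).\tag{A.1}$$
Let $\pi_{t,j}=\hat u_t\cdots\hat u_{t-j+1}$, with $\pi_{t,0}=1$ and $\pi_{t,j}=0$ for $j>t$. Iterating $e_t=Sg_t-(I-S)\theta$ gives
$$e_t=\sum_{j=0}^t\pi_{t,j}S^{j+1}\big(\hat w_{t-j}\varepsilon_{t-j}+\hat u_{t-j}\tilde\varepsilon_{t-j}\big)-\bar e_t,\qquad \bar e_t=\sum_{j=0}^t\pi_{t,j}S^j(I-S)\theta .\tag{A.2}$$

Put $B=\big(n(X^\dagger)^\top\Sigma X^\dagger\big)^{1/2}$. Then $\mathcal E_t=\|Be_t\|_n^2$, $\frac1n\|B\|_F^2=\mathcal V_n$ and $\tau I\preceq B\preceq\tau^{-1}I$. The bound (2.2) follows from (A.2) with $\pi_{t,j}\le(1-w)^j$, $\|S\|\le1$ and $\|I-S\|\le\lambda/\tau$.

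Let $D_\lambda$ be the block-diagonal part of $(K+\lambda I)^{-1}$ with respect to the folds. Block inversion gives
$$I-L_\lambda=D_\lambda^{-1}(K+\lambda I)^{-1}.\tag{A.3}$$
The spectrum of $D_\lambda$ lies in $[(\tau^{-1}+\lambda)^{-1},(\tau+\lambda)^{-1}]$. Hence $\|L_\lambda\|+\|\partial_\lambda L_\lambda\|\le C$ for $\lambda\in[0,1]$. By (2.1) and Assumption 2.1(ii), $q_n(\lambda)\ge\tau(\tau^{-1}+1)^{-2}$. It follows that $\kappa_n$ is bounded and $C$-Lipschitz on $[0,1]$. Note also that $L$ has zero diagonal.

We use two standard moment bounds. Let $\xi\in\mathbb R^N$ have independent standardized entries with uniformly bounded moments of each order. For deterministic $Q$ and $h$ and every $\ell\ge2$,
$$\mathbb E|\xi^\top Q\xi-\operatorname{Tr}Q|^\ell\le C_\ell N^{\ell/2}\|Q\|^\ell,\qquad \mathbb E|\xi^\top h|^\ell\le C_\ell\|h\|^\ell .\tag{A.4}$$
These follow from Bai and Silverstein (2010, Lemma B.26) and Rosenthal's inequality.

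### A.2 Proof of Theorem 3.3

We track the potential $J(z)=\|\theta-Lz\|_n^2$ through one generation.

*Sampling.* Since $\tilde\varepsilon_t$ is independent of $e_{t-1}$,
$$\mathbb EJ(\tilde y_t)=\mathbb EJ(\theta+e_{t-1})+\sigma^2q .$$

*Selection.* Let $\Delta_t=\langle\varepsilon_t,L(\varepsilon_t-\tilde\varepsilon_t-e_{t-1})\rangle_n$. Expanding the square gives
$$\mathrm{CV}_t(w)-\mathrm{CV}_t(0)=J(z_t(w))-J(\tilde y_t)-2w\Delta_t .$$
Hence $J(z_t)\le J(\tilde y_t)+2|\Delta_t|$. As $L$ has zero diagonal, $\mathbb E\langle\varepsilon_t,L\varepsilon_t\rangle_n^2\le2\sigma^4q/n$. For $h$ independent of $\varepsilon_t$, we have $\mathbb E[\langle\varepsilon_t,Lh\rangle_n^2\mid h]=\sigma^2\|Lh\|_n^2/n$. Therefore
$$\mathbb E|\Delta_t|\le C\sigma n^{-1/2}(1+\mathbb E\|e_{t-1}\|_n).$$

*Fitting.* By (A.1), $\theta-Lz_t=(\rho-Le_t)-\lambda LK^{-1}(\theta+e_t)$. Dropping a square and using (3.1),
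$$\begin{aligned}J(z_t)&\ge J(\theta+e_t)-2\lambda\langle\rho-Le_t,LK^{-1}(\theta+e_t)\rangle_n\\&\ge J(\theta+e_t)+2\lambda q\kappa_n(\lambda)-C\lambda(\|e_t\|_n+\|e_t\|_n^2).\end{aligned}$$

Combining the three steps,
$$q(2\lambda\kappa_n(\lambda)-\sigma^2)\le\mathbb E[J(\theta+e_{t-1})-J(\theta+e_t)]+C\lambda\,\mathbb E(\|e_t\|_n+\|e_t\|_n^2)+\frac{C\sigma}{\sqrt n}(1+\mathbb E\|e_{t-1}\|_n).$$
Average over $t=1,\dots,T$. The first term telescopes and contributes at most $C/T$, since $J\ge0$ and $\mathbb EJ(\theta+e_0)\le C$. Put $d^2=\frac1{T+1}\sum_{t=0}^T\mathbb E\|e_t\|_n^2$. If $d\le1$, Cauchy–Schwarz gives
$$q\left(2\kappa_n(\lambda)-\frac{\sigma^2}\lambda\right)\le Cd+\frac C\lambda\left(\frac1T+\frac\sigma{\sqrt n}\right).$$
If $d>1$, the same inequality holds because its left side is at most $C$. Finally, $\mathcal E_t\ge\tau^2\|e_t\|_n^2$. ∎

## B Proof of Proposition 3.1

Write one step of (3.4) as $(M',v')=\Phi(M,v)$, with weights $u$ and $w$. The map $\Phi$ is locally Lipschitz on $\mathbb R\times[0,\infty)$. Along with the proposition, we prove:

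$(\ast)$ *If $r<1/2$, the orbit converges to a fixed point near which $\Phi$ is a strict contraction in some norm.*

Put $N=1+v-M$, so that $w=[N/(2+v)]_0^1$. Direct expansion gives
$$N'=1-r+w+u\,[u(2+v)-(1+M)].$$
The last term vanishes unless $u$ is clipped at $1$, in which case it is negative. Also $v'\ge(1-2w)(1+v)$ and $w(2+v)\le N_+$. Hence, at every point,
$$N'\le1-r+w,\qquad v+1-2N_+\le v'\le v+1 .\tag{B.1}$$
Where there is no clipping, $N'=1-r+w$ and
$$\Phi(M,v)=\left(r+\frac{M(1+M)}{2+v},\ 1+\frac{M^2-1}{2+v}\right).\tag{B.2}$$
An unclipped fixed point satisfies $wM=r$, $N=1-r+w$ and $w(1+N+M)=N$. These give
$$w^2+(1-r)w+2r-1=0 .\tag{B.3}$$
Any fixed point with $w>0$ has $v=c(w)$.

**Case $r<0$.** Let $U=(-\infty,0]\times[\frac12,\infty)$. On $U$ we have $u\le0.4$ and $\Phi(M,v)=\Phi(\max\{M,-1\},v)$. For $M\in[-1,0]$, the absolute row sums of the Jacobian of (B.2) are at most $0.4+0.04$ and $0.8+0.16$. Thus $\Phi$ contracts $U$ in the sup norm. It maps $U$ into $(-\infty,r]\times[0.6,1]$, which lies in the interior of $U$. This proves $(\ast)$.

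If $r\le-1$, the fixed point is $(r,1)$ and $w=1$. Otherwise it is unclipped, and $w$ is the positive root of (B.3). That root is at least $1$ exactly when $r\le-1$, so $w=w(r)$ in both cases.

**Case $0\le r\le1$.** Put $w_0=1$. By induction, $M_t\ge0$ and $N_t=1-r+w_t>0$, so clipping never occurs. Thus $v_t=M_t+w_t-r$ and
$$w_{t+1}=\frac{1-r+w_t}{2-r+w_t+M_t},\qquad M_{t+1}=r+(1-w_{t+1})M_t .\tag{B.4}$$
This map preserves the order given by $(w,M)\preceq(w',M')$ if $w\le w'$ and $M\ge M'$. Since $(w_1,M_1)\preceq(w_0,M_0)=(1,r)$, the sequence $w_t$ is nonincreasing and $M_t$ is nondecreasing.

If $r<1/2$, then $w(r)$ is the unique positive root of (B.3), and $(w(r),r/w(r))\preceq(1,r)$ is a fixed point of (B.4). The orbit stays above this point and therefore converges to it. There, the Jacobian of (B.2) has
$$\operatorname{tr}=u+\frac{u+r}{2+v}>0,\qquad \det=\frac{u^2}{2+v}\in(0,1),\qquad 1-\operatorname{tr}+\det=\frac{1-2r+w^2}{2+v}>0 .$$
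Both eigenvalues therefore lie inside the unit circle. This proves $(\ast)$ and completes (a).

If $1/2\le r\le1$, then (B.3) has no positive root, while $wM=r$ excludes $w=0$. So there is no fixed point, and $M_t\to\infty$. By (B.4), $w_t\to0$ and $w_{t+1}M_t\to1-r$. Hence $M_{t+1}-M_t\to2r-1$, which gives (b) in this range. For $r=1$ we have $w_{t+1}=w_t/(2+v_t)$ with $v_t\sim t$, so $\log w_t\sim-t\log t$.

**Case $r>1$.** By (B.1) and $N_0=2-r$, we have $w_{t+1}\le(w_t-(r-1))_+/2$, again with $w_0=1$. So $w_t=0$ eventually, after which $v_{t+1}=v_t+1$. ∎

## C Proof of Theorem 3.1 and Theorem 3.4

Constants now depend on $(\tau,a,\kappa)$, and $x\asymp y$ means $C^{-1}y\le x\le Cy$. Fix $k$ and $\sigma\le1$ with $\lambda=a\sigma^2\le1$. We write $o(1)$ for a quantity that tends to zero almost surely as $n\to\infty$, uniformly in $t\le n^k$ and in the weights. Put $\varsigma=(1+\tau\lambda)^{-1}$. The eigenvalues of $S$ lie in $[(1+\lambda/\tau)^{-1},\varsigma]$.

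### C.1 Concentration

Let $\xi,\xi'$ range over the noise vectors up to time $n^k$. Let $Q$ range over the matrices $S^iQ_1^\top Q_2S^j$ with $Q_1,Q_2\in\{I,L,B\}$ and $0\le i,j\le n^k+1$. There are polynomially many choices. By (A.4), Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$ they all satisfy
$$\Big|\langle\xi,Q\xi'\rangle_n-\mathbf 1_{\xi=\xi'}\frac{\sigma^2}n\operatorname{Tr}Q\Big|+|\langle\xi,Q\theta\rangle_n|\le n^{-1/3}\|Q\|\le Cn^{-1/3}\varsigma^{i+j}.\tag{C.1}$$
Here $\xi=\xi'$ means that the two are the same noise vector. The right side is summable in $i$ and $j$, and the coefficients in (A.2) lie in $[0,1]$. In each inner product below, we may therefore replace the terms involving noise by their means, treating the weights as constants. The total error is $o(1)$, however the weights depend on the data.

**Lemma C.1.** *Let $P_t=\sum_{0\le j\le1/\lambda}\pi_{t,j}^2$. Almost surely for large $n$, for arbitrary weights in $[0,1]$ and all $t\le n^k$,*
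$$\|e_t\|_n^2\asymp\|Le_t\|_n^2\asymp\mathcal E_t\asymp\sigma^2P_t .$$

*Proof.* Let $Q\in\{I,L,B\}$. By (A.2) and (C.1),
$$\|Qe_t\|_n^2=\|Q\bar e_t\|_n^2+\sigma^2\sum_{j=0}^t\pi_{t,j}^2(\hat w_{t-j}^2+\hat u_{t-j}^2)\frac{\|QS^{j+1}\|_F^2}n+o(1).$$
For $j\le1/\lambda$ we have $S^{j+1}\succeq e^{-2/\tau}I$. Also $\hat w^2+\hat u^2\ge\frac12$ and $\|Q\|_F^2\ge n/C$. This gives the lower bound.

For the upper bound, split the indices into blocks of length $\ell=\lfloor1/\lambda\rfloor+1$. Since $\pi_{t,j}$ is nonincreasing in $j$ and $\varsigma^\ell\le(1+\tau)^{-1}$, we get $\sum_j\pi_{t,j}^2\varsigma^j\le CP_t$. This bounds the noise term. By Cauchy–Schwarz,
$$\|\bar e_t\|_n^2\le C\lambda^2\Big(\sum_j\pi_{t,j}^2\varsigma^j\Big)\Big(\sum_j\varsigma^j\Big)\le C\lambda P_t\le C\sigma^2P_t .$$
The $o(1)$ term is absorbed because $P_t\ge1$. ∎

### C.2 The perturbed recursion

Define
$$\hat M_t=\frac{\langle\rho,Le_t\rangle_n}{\sigma^2q},\qquad\hat v_t=\frac{\|Le_t\|_n^2}{\sigma^2q},\qquad\hat E_t=\frac{\mathcal E_t}{\sigma^2\mathcal V_n}.$$
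We have $1\le P_t\le1+\min\{t,1/\lambda\}$ and $P_t\le1+P_{t-1}$. Lemma C.1 therefore gives
$$C^{-1}\le\hat v_t\le C\min\{t+1,\sigma^{-2}\},\qquad\hat v_t\le C\hat v_{t-1},\qquad\|e_t\|_n\le C\sigma\sqrt{\hat v_t}\le C .\tag{C.2}$$

**Lemma C.2.** *Almost surely for large $n$, we have $(\hat M_0,\hat v_0,\hat E_0)=(r,1,1)+O(\sigma)$, and for $1\le t\le n^k$,*
$$\hat u_t=\Big[\frac{1+\hat M_{t-1}}{2+\hat v_{t-1}}\Big]_0^1+o(1),\qquad(\hat M_t,\hat v_t)=\Phi(\hat M_{t-1},\hat v_{t-1})+O\big(\sigma\sqrt{\hat v_{t-1}}\big),$$
$$\hat E_t-\hat v_t=\hat u_t^2(\hat E_{t-1}-\hat v_{t-1})+O\big(\sigma\sqrt{\hat v_{t-1}}\big).$$

*Proof.* Let $\delta_t=\tilde y_t-y_t=e_{t-1}+\tilde\varepsilon_t-\varepsilon_t$. Then $\mathrm{CV}_t(1-u)=\|(I-L)y_t-uL\delta_t\|_n^2$. Since $\operatorname{Tr}L=0$, we have $\frac1n\operatorname{Tr}[(I-L)^\top L]=-q$. So (C.1) gives
$$\begin{aligned}\langle(I-L)y_t,L\delta_t\rangle_n&=\sigma^2q+\langle\rho,Le_{t-1}\rangle_n+o(1),\\ \|L\delta_t\|_n^2&=2\sigma^2q+\|Le_{t-1}\|_n^2+o(1).\end{aligned}\tag{C.3}$$
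The weight $\hat u_t$ is the clipped ratio of these two quantities. For fixed $\sigma$, both $\hat M_{t-1}$ and $\hat v_{t-1}$ are bounded, so the first claim follows.

By (A.1) and (C.1), $\langle\rho,Lg_t\rangle_n=\hat u_t\langle\rho,Le_{t-1}\rangle_n+o(1)$. Similarly, for $Q\in\{L,B\}$,
$$\|Qg_t\|_n^2=\sigma^2(\hat w_t^2+\hat u_t^2)\frac{\|Q\|_F^2}n+\hat u_t^2\|Qe_{t-1}\|_n^2+o(1).$$
The second identity in (A.1), together with $\|e_t\|_n\le C$, gives
$$\langle\rho,Le_t\rangle_n=\langle\rho,Lg_t\rangle_n+\lambda q\kappa_n(\lambda)+O(\lambda\|e_t\|_n),$$
$$\|Qe_t\|_n^2=\|Qg_t\|_n^2+O(\lambda\|e_t\|_n+\lambda^2).$$
Divide by $\sigma^2q$ or $\sigma^2\mathcal V_n$, and use $a\kappa_n(\lambda)=r+O(\sigma^2)+o(1)$. By (C.2), every remainder is $O(\sigma\sqrt{\hat v_{t-1}})$ for large $n$. The same computation with $\hat u_0=0$ handles $t=0$. ∎

### C.3 Proof of Theorem 3.4

**(i)** By (C.2), the errors in Lemma C.2 up to time $t$ are at most $C\sigma\sqrt{t+1}$. The claim follows by induction, since $\Phi$ is locally Lipschitz.

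**(ii)** Write $x_t=(M_t,v_t)$ and $\hat x_t=(\hat M_t,\hat v_t)$. By $(\ast)$, there is a norm $|\cdot|$ and a ball of radius $2\epsilon$ around $\lim x_t$ on which $\Phi$ has Lipschitz constant $\vartheta<1$. Choose $t_0$ such that $x_t$ is within $\epsilon$ of its limit for $t\ge t_0$. Lemma C.2 gives $|\hat x_t-x_t|\le C\sigma$ for $t\le t_0$. For $t>t_0$ it gives
$$|\hat x_t-x_t|\le\vartheta|\hat x_{t-1}-x_{t-1}|+C\sigma\quad\text{whenever }|\hat x_{t-1}-x_{t-1}|\le\epsilon .$$
For small $\sigma$, induction yields $|\hat x_t-x_t|\le C\sigma$ for all $t$, and hence $|\hat w_t-w_t|\le C\sigma$. Appendix B shows that $\sup_tu_t<1$. So $\hat u_t$ is bounded away from $1$, and the last relation in Lemma C.2 gives $|\hat E_t-\hat v_t|\le C\sigma$.

**(iii)** Put $\hat N_t=1+\hat v_t-\hat M_t$. By (C.2), the errors in Lemma C.2 never exceed $C$. The first inequality in (B.1) then gives $\hat N_t\le C$ for all $t$. The second inequality in (B.1), the formula for $\hat u_t$ and (C.2) now give
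$$|\hat v_t-\hat v_{t-1}|\le C_1,\qquad\hat w_t\le\frac{C}{2+\hat v_{t-1}}+o(1)\le\frac{C_1}{\hat v_t}\tag{C.4}$$
for a constant $C_1$. In particular $\hat v_{t-1}\le C\hat v_t$. Applying both parts of (B.1) again,
$$\hat N_t\le1-r+C\big(\hat v_t^{-1}+\sigma\sqrt{\hat v_t}\big),\qquad\hat v_{t+1}-\hat v_t\ge1-2(1-r)_+-C\big(\hat v_t^{-1}+\sigma\sqrt{\hat v_t}\big).$$
Let $2\epsilon=1-2(1-r)_+$, which is positive because $r>1/2$. There is then a constant $C_2$ such that
$$\hat v_{t+1}\ge\hat v_t+\epsilon\quad\text{whenever }C_2\le\hat v_t\le(C_2\sigma^2)^{-1}.$$

By Proposition 3.1(b), some $t_0\ge1$ has $v_{t_0}\ge C_2+1$. Take $\sigma_0$ small enough that $\hat v_{t_0}\ge C_2$ and $(C_2\sigma^2)^{-1}\ge2(C_1+C_2)$. Above the level $(C_2\sigma^2)^{-1}$, one step lowers $\hat v_t$ by at most $C_1$. Induction gives
$$\hat v_t\ge\min\{C_2+\epsilon(t-t_0),\ (C_2\sigma^2)^{-1}-C_1\}\qquad(t\ge t_0).$$
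With (C.2), this proves $\hat v_t\asymp\min\{t,\sigma^{-2}\}$ for $t\ge1$. Lemma C.1 and (C.4) give the bounds on $\mathcal E_t$ and $\hat w_t$.

Finally, $\hat u_t$ minimizes a quadratic with leading coefficient $\|L\delta_t\|_n^2$ over $[0,1]$. Hence, by (C.3),
$$\mathrm{CV}_t(1)-\mathrm{CV}_t(\hat w_t)\ge\hat u_t^2\|L\delta_t\|_n^2\ge C^{-1}\hat u_t^2\sigma^2(2+\hat v_{t-1}).$$
For small $\sigma$, the bound on $\hat w_t$ gives $\hat u_t\ge1/2$ after a bounded number of steps. For the earlier steps, $u_t>0$ because $M_{t-1}>0$, and (i) applies. So $\hat u_t\ge1/C$ throughout. ∎

### C.4 Proof of Theorem 3.1

For $\lambda=0$ we have $S=I$ and $e_t=g_t$. For fixed $t$, the sum (A.2) has boundedly many terms, so (C.1) suffices without geometric decay, at any $\sigma>0$. The computations in Lemma C.2 then hold with $r=0$ and with all remainders equal to $o(1)$. Thus $\hat w_t\to w_t$ and $\hat E_t\to v_t$. At $r=0$ we have $M_t=0$ and $v_t=w_t$, and (B.4) is the stated recursion. ∎

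## D Proofs of Theorem 3.2 and the examples

### D.1 Random designs

We first verify Assumption 2.1 under Assumption 2.2. The extreme eigenvalues of $ZZ^\top/n$ converge almost surely to $(\sqrt\gamma\pm1)^2$ (Bai and Yin, 1993), which gives (i). For (ii), let $x_i^\top$ be the rows of $X$. For distinct $i,j,l$,
$$\mathbb EK_{ij}^2=\frac{\operatorname{Tr}\Sigma^2}{n^2},\qquad\mathbb EK_{ij}^4=O(n^{-2}),\qquad\operatorname{Cov}(K_{ij}^2,K_{il}^2)=\frac{\operatorname{Var}(x_i^\top\Sigma x_i)}{n^4}=O(n^{-3}).$$
Entries with disjoint indices are independent, and at least $n^2/3$ ordered pairs lie in different folds. So $\frac1n\sum_A\|K_{A,A^c}\|_F^2$ has mean bounded below and variance $O(n^{-2})$. The Borel–Cantelli lemma gives (ii).

We use two published limits, both almost sure.

- The spectral distribution of $K$ converges to a law $F$ whose transform satisfies (3.2) (Silverstein and Bai, 1995).
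- For $\lambda>0$, $\ \lambda\beta^\top(X^\top X/n+\lambda I)^{-1}\beta-\beta^\top(I+m_\lambda\Sigma)^{-1}\beta\to0$ (Rubio and Mestre, 2011).

The second limit says that $\psi_n(\lambda):=\langle\theta,(K+\lambda I)^{-1}\theta\rangle_n\to\psi(\lambda)$. The functions $\psi_n$ are analytic and uniformly bounded on $\operatorname{Re}\lambda>-\tau/2$. By Vitali's theorem, all their derivatives converge for $\lambda\ge0$. Differentiating (3.2) gives
$$-\frac{m_\mu'}{m_\mu^2}=\Big(1-\gamma\int \frac{m_\mu^2x^2}{(1+m_\mu x)^{2}}dH\Big)^{-1},$$
and therefore
$$\|(K+\mu I)^{-1}\theta\|_n^2=-\psi_n'(\mu)\to b_\star m_\mu^2\mathcal B(\mu).\tag{D.1}$$

For singleton folds and $\lambda>0$, the Schur complement formula gives
$$(D_\lambda)_{ii}^{-1}=\lambda+\frac\lambda n\,x_i^\top(X_{-i}^\top X_{-i}/n+\lambda I)^{-1}x_i .$$
Apply (A.4) conditionally on $X_{-i}$. Restoring row $i$ changes the resolvent by a rank-one matrix of norm at most $1/\lambda$. So all $n$ of these numbers are uniformly within $o(1)$ of a common value. Their reciprocals average to $m_\lambda+o(1)$, so $\|D_\lambda-m_\lambda I\|\to0$. This extends to $\lambda=0$ by Lipschitz continuity. By (A.3),
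$$\big\|L_\lambda-(K-f(\lambda)I)(K+\lambda I)^{-1}\big\|\to0\qquad(\lambda\ge0).\tag{D.2}$$

### D.2 Proof of Theorem 3.2

With a fixed weight, $z_t=w\theta+uSz_{t-1}+w\varepsilon_t+u\tilde\varepsilon_t$. As $t\to\infty$, its mean and covariance converge to
$$\begin{aligned}\bar z&=w(I-uS)^{-1}\theta=(K+\lambda I)(K+\mu I)^{-1}\theta,\\ \Gamma&=\sigma^2(w^2+u^2)(I-u^2S^2)^{-1}=\sigma^2c(w)(K+\lambda I)^2(K+\mu I)^{-1}(K+\nu I)^{-1}.\end{aligned}\tag{D.3}$$
Since $\mathbb E[\varepsilon_t^\top Lz_t\mid X]=w\sigma^2\operatorname{Tr}L=0$, the expected score converges to
$$\sigma^2+\|\theta-L\bar z\|_n^2+\tfrac1n\operatorname{Tr}(L\Gamma L^\top).$$
By (D.2), $\theta-L\bar z$ equals $(\mu+f(\lambda))(K+\mu I)^{-1}\theta$ up to $o(1)$ in $\|\cdot\|_n$. The bias term now follows from (D.1) and $1/m_\mu=\mu+f(\mu)$. The trace converges to the stated integral by (D.2) and (D.3). ∎

### D.3 Proof of Proposition 3.2

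We have $q\kappa_n(\lambda)=\beta^\top Q\beta$, where $Q=-\frac1nX^\top(I-L)^\top LK^{-1}X$ has bounded norm. Using $XX^\top=nK$ and $\operatorname{Tr}L=0$,
$$\mathbb E\,\beta^\top Q\beta=-\frac{b_\star}p\operatorname{Tr}[(I-L)^\top L]=\frac{b_\star n}p\,q .$$
The claim follows from (A.4), the Borel–Cantelli lemma and $q\ge1/C$. ∎

### D.4 Proof of Proposition 3.3

By (D.2), $L_0=I-K^{-1}/m_0+o(1)$ in operator norm. Hence
$$q_n(0)\to-\frac{m_0'}{m_0^2}-1=f'(0),\qquad q_n(0)\kappa_n(0)\to\frac{\psi'(0)}{m_0}+\frac{\psi''(0)}{2m_0^2}.$$
This proves the first formula. In the spiked model $H=\delta_1$, and (3.2) gives
$$m_0=f'(0)=\frac1{\gamma-1},\qquad m_0'=-\frac\gamma{(\gamma-1)^3},\qquad m_0''=\frac{2\gamma(\gamma+1)}{(\gamma-1)^5}.$$
Substituting,
$$\kappa=b_\star\int\left[\frac{2\gamma x}{(\gamma-1+x)^2}-\frac{\gamma^2x^2}{(\gamma-1+x)^3}\right]dG .$$
Now take $G=(1-\alpha)\delta_1+\alpha\delta_{1+s}$. ∎

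## E Details of Section 4

### E.1 Proof of Theorem 4.1

Fix $t$, and let constants depend on $t$, $b_\star$ and $\gamma$.

**Reduction to expectations.** First regard the parameters $(w_s,\lambda_s)_{s\le t}$ as deterministic. Then $\mathrm{CV}_t$ and $\mathcal E_t$ are quadratic forms $\frac1n\xi^\top Q\xi$ in the standardized signal and noise. The matrices $Q$ are bounded and Lipschitz in the parameters, uniformly in $n$. By (A.4) and a finite net, both quantities are within $o(1)$ of their expectations, uniformly over the parameter cube. So the selected pair minimizes the expected score, evaluated at the realized past parameters, up to $o(1)$.

**The expected score.** Suppose inductively that $\lambda_s=r_s\lambda_\star$ with $r_s=O(1)$ for $s<t$. Compute $(M,v)=(M_{t-1},v_{t-1})$ from these past parameters by the updates for $M$ and $v$ in (3.4), starting from $(r_0,1)$. The smoother of generation $s$ is $I-\lambda_sK^{-1}+O(\sigma^4)$ in operator norm. Hence
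$$X\hat\beta_{t-1}=\big(I-\lambda_\star MK^{-1}+O(\sigma^4)\big)\theta+\zeta,\qquad\operatorname{Cov}\zeta=\sigma^2vI+O(\sigma^4),\tag{E.1}$$
where $\zeta$ is centered and independent of $\theta$.

Put $b=b_\star/\gamma$, so that $b\lambda_\star=\sigma^2$. We may take $\operatorname{Cov}\theta=bK$ at a cost of $o(1)$. For $z=z_t(w)$,
$$\mathbb Ezz^\top=bK+\sigma^2\eta(u)I+O(\sigma^4),\qquad\mathbb Ezy_t^\top=bK+\sigma^2(w-uM)I+O(\sigma^4),$$
where $\eta(u)=w^2+u^2(1+v)-2uM$. At $t=0$ the same formulae hold with $u=0$ and $\eta=1$. Since $\operatorname{Tr}L_\lambda=0$,
$$\mathbb E\,\mathrm{CV}_t=\sigma^2+\frac bn\operatorname{Tr}[(I-L_\lambda)K(I-L_\lambda)^\top]+\sigma^2\eta(u)q_n(\lambda)+R,$$
where $R$ and $\partial_\lambda R$ are $O(\sigma^4)$.

Let $W_A=K_{A,A^c}K_{A^c,A^c}^{-1}$, and define a measure $\omega$ by $\int h\,d\omega=\frac1n\sum_A\operatorname{Tr}[W_Ah(K_{A^c,A^c})W_A^\top]$. It is supported in $[\tau,\tau^{-1}]$ and has mass $q_n(0)\asymp1$. Completing the square on each fold gives
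$$\mathbb E\,\mathrm{CV}_t=\text{const}+\int\frac{b\lambda^2x+\sigma^2\eta(u)x^2}{(x+\lambda)^2}\,d\omega+R .$$

**The minimizer.** The $\lambda$-derivative of this expression is
$$2b\,(\lambda-\lambda_\star\eta(u))\int\frac{x^2}{(x+\lambda)^3}\,d\omega+O(\sigma^4),$$
and the integral is of order one on $[0,1]$. So for large $n$, any $o(1)$-minimizer has $\lambda=\lambda_\star\eta(u)_++O(\sigma^4)$.

For $\lambda=O(\sigma^2)$, the expected score equals $\text{const}+\sigma^2q_n(0)\eta(u)+O(\sigma^4)$. Since $\eta''\ge4$, the selected $u$ is within $O(\sigma)$ of $[(1+M)/(2+v)]_0^1$, the minimizer of $\eta$ on $[0,1]$. This is the recursion (3.4), (4.1) up to $O(\sigma)$, which closes the induction. Applying (E.1) at time $t$ gives $\mathcal E_t/(\sigma^2\mathcal V_n)=v_t+O(\sigma)+o(1)$.

**The limit in $t$.** Direct computation gives $(M_1,v_1)=(\frac23,1)$ and $(M_2,v_2)=(\frac49,\frac{22}{27})$. The second point lies in the box $[0.4,0.55]\times[0.6,1]$. On this box $u$ is unclipped, and $v'-2uM=1-(1+M)^2/(2+v)>0$. The update is therefore
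$$(M,v)\mapsto\left(1-\frac{1+M}{2+v},\ 1-\frac{1-M^2}{2+v}\right).$$
This map sends the box into itself, and the absolute row sums of its Jacobian are below $0.62$. So the orbit converges to its unique fixed point. There $M=w$, $v=w(2-w)=c(w)$ and $r=wM=w^2$. The equation $(1-w)(2+v)=1+M$ becomes $w^3-3w^2-w+1=0$. ∎

### E.2 Proof of Proposition 4.1

Identity (A.3) remains valid for $\lambda>0$, and can be written $I-L=(\lambda D_\lambda)^{-1}(I-S)$. By the Woodbury formula, the block of $(\lambda D_\lambda)^{-1}$ on the fold $A$ is
$$I+X_A(X_{A^c}^\top X_{A^c}+n\lambda I)^{-1}X_A^\top,$$
which has bounded norm. So $\|L\|\le C$, and $I-L$ has norm at most $C\lambda$ on the column space of $X$. It follows that $\|\rho\|_n\le C\lambda$, and that $q\ge p/(4n)$ for small $\lambda$.

We still have $\|S\|\le\varsigma$, so (C.1) and (C.3) hold. Therefore, for small $\sigma$ and large $n$,
$$\hat u_t\le\frac{\sigma^2q+\|\rho\|_n\|Le_{t-1}\|_n}{2\sigma^2q+\|Le_{t-1}\|_n^2}+o(1)\le\frac12+\frac{C\lambda}\sigma+o(1)\le\frac23 .$$
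Then $e_t=Sg_t-(I-S)\theta$ gives $\|e_t\|_n\le\frac23\|e_{t-1}\|_n+C\sigma$. Hence $\mathcal E_t\le C\|e_t\|_n^2\le C\sigma^2$. ∎

### E.3 Proof of Theorem 4.2

Fix $w\in(0,1)$. By (A.4) and (D.1), the first term of $\hat R(w)$ converges almost surely to $b_\star\mathcal B(\mu)$. Since $\hat f\to f$, we get $\hat R(w)\to\mathcal R(w)$.

For uniformity, put $T_w=(wK+\lambda I)^{-1}$. The first term of $\hat R$ is unchanged if $(K+\mu I)^{-1}=wT_w$ is replaced by $T_w$ throughout. It is therefore Lipschitz on $[0,1]$, uniformly in $n$, almost surely. In the second term,
$$\frac{\hat f(\mu)-\hat f(\nu)}{\mu-\nu}=\frac{n\operatorname{Tr}(T_wT_{2-w})}{\operatorname{Tr}T_w\,\operatorname{Tr}T_{2-w}}-1 .$$
The right side has two uniformly bounded derivatives on $[0,1]$ and vanishes at $w=0$. Its product with $c(w)$ is thus uniformly Lipschitz as well. Convergence at rational $w$ now implies uniform convergence on $[0,1]$.

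Let $R_n(w)$ be the long-run risk at sample size $n$ with the fixed weight $w$. Because $\|S\|\le\varsigma<1$, it does not depend on the initial iterate, and it is determined by $\bar z$ and $\Gamma$ in (D.3). The first expression for each of these shows that $R_n$ is Lipschitz on $[0,1]$, uniformly in $n$. So the convergence $R_n\to\mathcal R$ in (3.3) is uniform. A minimizer $\hat w$ of $\hat R$ depends only on $(X,y_0)$, and its long-run risk is $R_n(\hat w)\to\min_w\mathcal R(w)$. ∎
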